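# How One Attention Head Learns Group Multiplication: Rigidity, Exact Margin and Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liang and Yang (2025) studied how one attention head with a linear readout learns the even pairs language, and iterated that head to solve parity. Even pairs is multiplication in the group of order two. We ask what the same head does for a larger group. It can multiply in every finite group, but only in a rigid way: every solution ranks the group elements, and the attention weight grows, on average, with the rank of the product. For a group of order $k$, the best margin with token scores in $[-1,1]$ is exactly $2/(k-1)^2$. This is also the value for the hardest table with $k$ labels, so algebraic structure gives no help. We then prove that two-phase gradient descent from a random initialization learns every group, with loss $O(1/t)$ for all time. On the multiplication table itself, from letter-independent initial scores, it converges to a globally optimal solution whose attention takes exactly $k$ values. With chain of thought, the same model learns every regular language up to the training length.

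## 1. Introduction

A transformer that recognizes a regular language by chain of thought (CoT) can do so by repeatedly combining a state with a letter. Huang, Liang and Yang (2025), henceforth HLY, observed that for parity this step is the even pairs problem: decide whether the first and last tokens agree. Their model has one attention head and a linear layer. Its learned token scores depend only on position. Attention favors the first position on positive samples and the second on negative samples.

That mechanism assigns one position to each answer. It does not suggest what should happen when there are more than two answers, which leads to our question.

> Can this head learn the product in an arbitrary finite group, and what must its solution look like?

The answer is that the head uses its attention weight as a *ruler*. The group elements are marks on $[0,1]$, attention moves to the mark of the product, and the linear layer reads off the mark. We make four contributions.

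First, we show that a ranking is forced. In every correct solution, the scores of the two operands rank the labels without ties, and they place the product at exactly opposite ranks (Theorem 4.2).

Second, we determine the maximum margin. It is the same for all groups of a given order, and indeed for all Latin squares. Optimality forces all letters at a position to have the same sorted scores (Theorem 4.3). HLY obtained position-only scores for two letters from a symmetry of their training trajectory.

Third, we analyze joint training under the two learning rates of HLY, with a longer first phase. Gradient descent (GD) succeeds from a random initialization, with a polynomial scaling factor (Theorems 4.4 and 4.5). On the multiplication table with letter-independent initialization, we identify the limit and prove that it is globally optimal (Theorem 4.6).

Finally, we extend both CoT procedures of HLY from parity to all regular languages. Neither needs auxiliary data. In particular, random initialization can replace their even pairs regularizer.

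## 2. Related Work

**Learning automata with CoT.** HLY, Kim and Suzuki (2025) and Wen et al. (2025) treat parity. The closest training result for larger groups is that of Y. Huang et al. (2025). They prove that a one-layer transformer learns state tracking, including $\mathsf{NC}^1$-complete cases. In their model, attention concentrates on the operands and a nonlinear feed-forward network combines them. We obtain a training guarantee without that network, so attention itself must multiply. They also prove length generalization, which we do not.

**Margins on algebraic tasks.** Nanda et al. (2023) found Fourier features in networks trained on modular addition. Morwani et al. (2024) proved that margin maximization forces such features in quadratic networks, and forces irreducible representations for certain other groups. For one attention head, we find that the optimal margin does not depend on the group.

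**Expressiveness of one head.** With an input-independent query, one head with a linear readout computes exactly the Boolean threshold functions (Viswanathan et al., 2026). Hsu and Xu (2026) and Rajaraman et al. (2026) determine the number of heads needed for parity. Here the query is an operand and there are many labels. Existence of a solution is then easy, because decoding a scalar through tangents to a parabola is a standard device, equivalent to the scoring rule of Brier (1950). Our contribution concerns necessity, optimality and training.

**Implicit bias.** Soudry et al. (2018) established the max-margin bias of linear classifiers, and Tarzanagh et al. (2023) studied max-margin token selection in attention. Our Phase 2 adapts the comparison argument of Ji and Telgarsky (2020) and the monotone margin of Lyu and Li (2020). Such arguments normally yield only stationary points. We obtain global optimality through the logarithmic substitution of geometric programming (Duffin et al., 1967).

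## 3. Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\phi$ for softmax. A vector is *centered* if its entries sum to zero.

**Tables.** Let $\Sigma$ have $n$ letters and let $k\ge2$. A table $f:\Sigma\times\Sigma\to[k]$ is *balanced* if each label occurs $n/k$ times in every row and every column. It is a *Latin square* if also $n=k$. A finite group gives the Latin square $f(w,q)=qw$.

**Tasks.** The data are all strings $X=w_1\cdots w_L$ with $L_0\le L\le L_{\max}$, labeled by $y=f(w_{\pi(L)},w_L)$. We call $\pi(L)$ the *pointer*.

- The *window task* has $L_0=2$ and $\pi(L)=1$. When $L_{\max}=2$, we call it the *bare table*.
- The *teacher-forcing task* has $L_0\ge 2$, $L_{\max}=2L_0-2$ and $\pi(L)=L-L_0+1$.

For $\mathbb Z_2$, these are even pairs and the CoT steps for parity. In both tasks, the pointers are the positions $1,\dots,L_0-1$.

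**One-layer transformer.** We use the model of HLY with $k$ outputs. Each pair (position, letter) has its own orthonormal embedding. The linear layer is therefore a list of *token scores* $u_{\ell,w}\in\mathbb R^k$. With attention matrix $W$, scaling factor $\lambda\ge1$ and $A=W/\lambda$,
$$
T(X)=\sum_{\ell=1}^L\varphi_\ell\,u_{\ell,w_\ell},\qquad \varphi=\phi\big((A_{(\ell,w_\ell),(L,w_L)})_{\ell\le L}\big).
$$
The margin is $\operatorname{mar}(u,A)=\min_X\min_{c\ne y}\,(T_y(X)-T_c(X))$.

**Learning objective.** We minimize the cross-entropy loss
$$
\mathcal L=-\sum_{L=L_0}^{L_{\max}}n^{-L}\sum_{X\in\Sigma^L}\log[\phi(T(X))]_y .
$$
The linear layer follows $u_{t+1}=u_t-\eta\nabla_u\mathcal L_t$. As in HLY, the step size for $W$ is $\eta\lambda$ in Phase 1 ($t<t_0$) and $\eta$ in Phase 2 ($t\ge t_0$).

For balanced tables, zero is a critical point. We take $W_0=0$ and draw $u_0$ uniformly from a sphere of radius $\sigma\in(0,1]$. The sphere may lie in the space of all centered token scores, or in its *letter-independent* subspace, where $u_{\ell,w}$ depends only on $\ell$. We assume $\eta\le1/(K_0L_{\max})$ for a sufficiently large absolute constant $K_0$.

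## 4. Group Multiplication Problem

**Key challenges.** No single token carries information about the label. The margin problem is also nonconvex, since attention weights multiply token scores, so averaging a solution over letters need not give a solution. We show that a different average works: sort each score vector and take *geometric* means of its gaps. The result is an object of the following kind.

**Definition 4.1 (Ruler).** A ruler consists of marks $p\in[0,1]^k$ and gaps $a,b\in\mathbb R_{\ge0}^{k-1}$ such that, for all $i<k$,
$$
p_{i+1}a_i-(1-p_{i+1})b_i\ge1,\qquad (1-p_i)b_i-p_ia_i\ge1. \tag{1}
$$
Its *scores* are the centered vectors $U,V\in\mathbb R^k$ with successive increments $a_i$ and $-b_i$. Its *cost* is $Q(a)+Q(b)$, where
$$
Q(a)=\sum_{1\le i<j\le k}(a_i+\dots+a_{j-1})^2.
$$

The vector $p_jU+(1-p_j)V$ predicts label $j$ with margin at least one (Lemma A.1). There is a unique cheapest ruler $(p^*,a^*,b^*)$, and $0=p_1^*<\dots<p_k^*=1$ (Lemma A.2). Put $\gamma_k^*=(Q(a^*)+Q(b^*))^{-1/2}$. For example, $k=3$ gives $p^*=(0,\frac12,1)$, $a^*=(3,1)$ and $b^*=(1,3)$.

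### 4.1 Rigidity and Maximum Margin

On the bare table, write $U_w=u_{1,w}$ and $V_q=u_{2,q}$. The output at cell $(w,q)$ is $\varphi_{wq}U_w+(1-\varphi_{wq})V_q$. We allow all $\varphi_{wq}\in[0,1]$, which includes limits of softmax weights.

**Theorem 4.2 (Rigidity).** Suppose the head computes a Latin square with margin $\gamma>0$.

1. Every $U_w$ and $V_q$ has $k$ distinct entries. If $c=f(w,q)$ and $c'\ne c$, then
$$U_w(c')<U_w(c)\iff V_q(c')>V_q(c).$$
Thus $c$ has the same rank $\rho(w,q)$ from the bottom of $U_w$ as from the top of $V_q$. The ranks form a Latin square.
2. If all weights lie in $(0,1)$, the mean of $\log\frac{\varphi_{wq}}{1-\varphi_{wq}}$ over cells of rank $j$ is strictly increasing in $j$.
3. At all $k(k-2)$ cells with $1<\rho<k$, we have $\min(\varphi_{wq},1-\varphi_{wq})\ge\gamma/(2\|u\|_\infty)$.
4. For a group of prime order, all $U_w$ order the labels in one way and all $V_q$ in the reverse way.

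**Theorem 4.3 (Maximum margin).** For the window task of any Latin square of order $k$, and any $L_{\max}\ge2$,
$$
\sup_{u\ne0,\,A}\frac{\operatorname{mar}(u,A)}{\|u\|_\infty}=\frac{2}{(k-1)^2},\qquad
\sup_{u\ne0,\,A}\frac{\operatorname{mar}(u,A)}{\|u\|}=\gamma_k^*=\Theta(k^{-3}).
$$
For an arbitrary table with $k$ labels, both suprema are at least these values.

On the bare table of a Latin square, consider any solution with margin one and $\|u\|=1/\gamma_k^*$. Every $U_w$, sorted increasingly, has gaps $a^*$. Every $V_q$, sorted decreasingly, has gaps $b^*$. Moreover, $\varphi_{wq}=p^*_{\rho(w,q)}$.

These theorems have three consequences. **(a)** A cyclic group is exactly as hard for this head as a nonsolvable group or a random Latin square of the same order. **(b)** Even pairs is exceptional. Only for $k=2$ can attention select a single token at every cell of the bare table. **(c)** For prime order, the optimal attention weight is an injective function of the product, while the token scores contain no information about the letters.

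### 4.2 Phase 1: Emergence of a Ranking

Let $\Gamma=K_0L_{\max}\log n$.

**Theorem 4.4 (Phase 1).** Consider either task for a balanced table, and let $\beta\in(0,1)$. There are $\tau,\lambda_0,C$, bounded by a fixed polynomial in $n,L_{\max},1/\sigma,1/\beta$, with the following property. For $\lambda\ge\lambda_0$ and $t_0=\lfloor\tau\sqrt\lambda/\eta\rfloor$, with probability at least $1-\beta$, the following hold at time $t_0$.

1. We have $\|u\|\le\sqrt\lambda/5$, and $\|u_{\ell,w}-u_{\ell,w'}\|\le C/\sqrt\lambda$ for all $\ell,w,w'$.
2. There are $s_1,\dots,s_{L_0-1}\in\mathbb R^k$, each with distinct entries, such that $\|A-A^\circ\|\le C/\lambda$. Here
$$A^\circ_{(\pi(L),w),(L,q)}=\frac{s_{\pi(L)}(f(w,q))}{Ln^2\sqrt\lambda},$$
and all other entries of $A^\circ$ are zero.
3. Some $u^\circ$ with $\|u^\circ\|=1$ satisfies $\operatorname{mar}(u^\circ,A)\ge2\Gamma/\sqrt\lambda$.

The linear layer quickly erases the letter-dependent part of the initialization. What survives determines a random ranking of the labels, and attention copies that ranking into every cell of the table.

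### 4.3 Phase 2: Convergence to the Optimal Ruler

**Theorem 4.5 (Convergence of loss).** On the event of Theorem 4.4,
$$
\mathcal L_t\le\frac{\lambda}{\eta(t-t_0)}\qquad\text{for every }t>t_0.
$$
For all sufficiently large $t$, we also have $\operatorname{mar}(u_t,A_t)\ge\|u_t\|/\sqrt\lambda$.

**Theorem 4.6 (Implicit bias).** Train on the bare table of a Latin square with letter-independent initialization. On the event of Theorem 4.4, the labels can be numbered so that
$$
\varphi_{wq}(t)\to p^*_{f(w,q)},\qquad
\frac{(U_w(t),V_q(t))}{\|u_t\|}\to\gamma_k^*\,(U^*,V^*)\qquad\text{for all }w,q,
$$
where $U^*,V^*$ are the scores of the cheapest ruler. In particular, the normalized margin tends to its global supremum $\gamma_k^*$.

HLY analyze Phase 2 on a finite interval during which attention barely moves. Over infinite time it moves substantially. In Theorem 4.6, the marks begin close to $\frac12$ and spread across $[0,1]$.

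## 5. Word Problems and Regular Languages

Both corollaries below hold on the event of Theorem 4.4.

### 5.1 Approach 1: Inference via Truncated CoT

The truncated CoT of HLY repeatedly appends the predicted label and deletes the first token.

**Corollary 5.1.** Train on the window task of a finite group, and let $2\le L\le L_{\max}$. At time $t>t_0$, truncated CoT decides whether $w_1\cdots w_L=e$ on all but a fraction $2L\lambda/(\eta(t-t_0))$ of the inputs. For large $t$ it makes no errors.

*Proof.* After $L-1$ correct steps, the output is $w_Lw_1\cdots w_{L-1}$, a conjugate of the product. Each correct step permutes the windows, so a uniform window stays uniform. A misclassified window has loss at least $\log2$. Apply Theorem 4.5 and a union bound. ∎

For nonsolvable groups, this problem is $\mathsf{NC}^1$-complete (Barrington, 1989).

### 5.2 Approach 2: Training under Teacher Forcing

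Any automaton can be placed inside a balanced table. Let its states be $\mathbb Z_k$ with $k\ge2$, its alphabet $\Sigma_0$, and its transitions $q\cdot w$. Extend $q\cdot w\in\mathbb Z_k$ arbitrarily to all $q,w\in\Sigma_0\sqcup\mathbb Z_k$. On $\Sigma=(\Sigma_0\sqcup\mathbb Z_k)\times\mathbb Z_k$, set
$$
f((w,i),(q,j))=q\cdot w+i+j\pmod k.
$$
Varying $i$ or $j$ shows that $f$ is balanced. Identify each original letter or state $x$ with $(x,0)$.

**Corollary 5.2.** Train on the teacher-forcing task for this table with $L_0=N+1$. For all large $t$, given any $w_1\cdots w_N$ followed by the initial state, $N$ steps of greedy decoding output the run of the automaton. The same holds for truncated CoT after training on the window task with $L_{\max}\ge N+1$.

*Proof.* The margin is eventually positive. In both procedures, step $j$ applies $f$ to $w_j$ and the most recent state. ∎

## 6. Conclusion

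One attention head can learn every finite group, and it must do so by ranking the elements. Its optimal margin depends only on the order of the group.

Our model has orthogonal embeddings, an unrestricted attention matrix and the full dataset, so the results make no claim about unseen cells or lengths. The loss bound is polynomial, but the time it gives for correctness on *every* string is exponential in $L_{\max}$. We have not identified the exact limit for longer strings or for letter-dependent initialization.

## A. Auxiliary Lemmas

**Lemma A.1.** Every ruler has $a_i,b_i\ge1$ and $(p_{i+1}-p_i)(a_i+b_i)\ge2$. In $p_jU+(1-p_j)V$, entry $j$ exceeds entry $c$ by at least $|j-c|$.

*Proof.* The first claim is immediate from (1), and the second follows by adding its two inequalities. In particular, the marks increase strictly. The $i$-th increment of the output is $p_j(a_i+b_i)-b_i$. By (1), it is at least $1$ for $i<j$ and at most $-1$ for $i\ge j$. ∎

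Call a ruler *stationary* if there are nonnegative multipliers for (1), zero on slack constraints, whose Lagrangian has zero derivative in $a$, in $b$, and in each $p_j$ that lies in $(0,1)$.

**Lemma A.2.** The cheapest ruler exists and is unique. It satisfies (1) with equality, and has $p_1=0$ and $p_k=1$. Every stationary ruler is the cheapest one.

*Proof.* For fixed increasing marks, nonnegative combinations of (1) give
$$
a_i\ge\frac{2-p_i-p_{i+1}}{p_{i+1}-p_i},\qquad b_i\ge\frac{p_i+p_{i+1}}{p_{i+1}-p_i}.
$$
These lower bounds satisfy (1) with equality. Hence rulers exist, and compactness of sublevel sets gives a minimizer. Since $Q$ is strictly increasing in each gap, all constraints are tight at every minimizer. Its gaps therefore determine its marks. Setting $p_1=0$ and $p_k=1$ preserves feasibility and cost, so every minimizer already has these marks.

Now fix $p_1=0$ and $p_k=1$, and put $o_j=p_j/(1-p_j)$ for $1<j<k$. After multiplication by positive functions, the constraints become
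$$
\frac1{b_1}\le1,\qquad \frac1{a_{k-1}}\le1,\qquad
\frac{b_{j-1}+1+o_j}{o_ja_{j-1}}\le1,\qquad \frac{o_ja_j+1+o_j}{b_j}\le1 .
$$
In the variables $(\log a,\log b,\log o)$, the left sides and the cost are positive sums of exponentials of linear functions. The program is thus convex. The cost contains every $a_i^2$ and $b_i^2$, so it is strictly convex in $(\log a,\log b)$. This proves uniqueness.

Finally, take a stationary ruler. The mark $p_1<1$ occurs in only one constraint, with nonzero derivative. Either $p_1=0$ or that multiplier vanishes, so setting $p_1=0$ preserves stationarity. Likewise we may set $p_k=1$. Stationarity survives the changes of variables above, and in a convex program it implies optimality. The gaps were not changed, so the original ruler is optimal. ∎

### A.1 Gradient Calculation

For a string $X$, put $P=\phi(T(X))$ and $g_X=e_y-P$. For any matrix $Z$, abbreviate $Z_{(\ell,w_\ell),(L,w_L)}$ to $Z_\ell$. Then
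$$
\begin{aligned}
\langle-\nabla_u\mathcal L,u'\rangle&=\sum_Xn^{-L}\sum_\ell\varphi_\ell\langle g_X,u'_{\ell,w_\ell}\rangle,\\
\langle-\nabla_A\mathcal L,Z\rangle&=\sum_Xn^{-L}\sum_\ell\varphi_\ell Z_\ell\langle g_X,u_{\ell,w_\ell}-T(X)\rangle .
\end{aligned}\tag{2}
$$
In particular, token scores stay centered. Let $\theta=(u,W)$ and
$$\mathcal E=\sum_Xn^{-L}(1-P_y)\le\min(\mathcal L,L_{\max}).$$

**Lemma A.3.** The margin is $3\|u\|$-Lipschitz in $A$. For an absolute constant $K\ge1$,
$$
\|\nabla_u\mathcal L\|\le\sqrt2\,\mathcal E,\qquad \|\nabla_A\mathcal L\|\le3\|u\|\mathcal E,\qquad
\|\nabla_\theta^2\mathcal L\|_{\rm op}\le K(1+\|u\|/\lambda)^2\mathcal E .
$$

*Proof.* The first two derivatives of softmax in direction $x$ have $\ell_1$ norms at most $2\|x\|_\infty$ and $O(\|x\|_\infty^2)$. So $T(X)$ is $1$-Lipschitz in $u$ and $2\|u\|$-Lipschitz in $A$. Its second derivative in $\theta$ is $O(1+\|u\|/\lambda)$. As a function of $T$, cross-entropy has gradient norm at most $\sqrt2(1-P_y)$. Its Hessian is positive semidefinite with trace $1-\|P\|^2\le2(1-P_y)$. The chain rule gives the claims. ∎

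## B. Proofs of Rigidity and Maximum Margin

### B.1 Proof of Theorem 4.2

Fix labels $c\ne c'$. Attach the number $\alpha_w=U_w(c)-U_w(c')$ to row $w$, and $\alpha'_q=V_q(c')-V_q(c)$ to column $q$. Correctness gives
$$
\varphi_{wq}\alpha_w>(1-\varphi_{wq})\alpha'_q\ \text{ if }f(w,q)=c,\qquad
\varphi_{wq}\alpha_w<(1-\varphi_{wq})\alpha'_q\ \text{ if }f(w,q)=c'.
$$
Draw an arrow $q\to w$ in the first case and $w\to q$ in the second. Since $f$ is a Latin square, the arrows form disjoint cycles covering all rows and columns.

If the number at the tail of an arrow is nonnegative, the number at its head is positive. Each cycle is therefore entirely positive or entirely negative. This excludes ties and proves the equivalence in part 1. Every row and column contains every label, and hence every rank.

For a group, two consecutive arrows take row $w$ to row $w(c')^{-1}c$. When the order is prime, there is only one cycle. This proves part 4.

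Scale $u$ so that the margin is one. Let $a_{w,i}>0$ be the gaps of $U_w$ sorted increasingly, and $b_{q,i}>0$ those of $V_q$ sorted decreasingly.

At a cell of rank $i+1$, compare the correct label with the $i$-th smallest label of $U_w$. By part 1, that competitor leads in $V_q$ by at least $b_{q,i}$. At a cell of rank $i$, use the $(i+1)$-th largest label of $V_q$, which leads in $U_w$ by at least $a_{w,i}$. We obtain
$$
\begin{aligned}
\varphi_{wq}a_{w,i}&\ge(1-\varphi_{wq})b_{q,i}+1&&\text{if }\rho(w,q)=i+1,\\
(1-\varphi_{wq})b_{q,i}&\ge\varphi_{wq}a_{w,i}+1&&\text{if }\rho(w,q)=i.
\end{aligned}\tag{3}
$$
Every gap is at most $2\|u\|_\infty$, so (3) proves part 3.

Let $\bar a_i$ and $\bar b_i$ be the geometric means of the gaps over rows and columns. Let $M_j$ and $N_j$ be the geometric means of $\varphi_{wq}$ and $1-\varphi_{wq}$ over cells of rank $j$. These cells meet each row and column exactly once. Geometric means are multiplicative and superadditive, so
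$$
M_{i+1}\bar a_i\ge N_{i+1}\bar b_i+1,\qquad N_i\bar b_i\ge M_i\bar a_i+1,\qquad 0<M_j+N_j\le1.
$$
Thus $\bar p_j=M_j/(M_j+N_j)$ makes $(\bar p,\bar a,\bar b)$ a ruler. Its marks increase strictly, and their log-odds are the means in part 2. ∎

### B.2 Proof of Theorem 4.3

**Construction.** Given a ruler and any table, put $U$ at position 1, $V$ at position 2, and zero elsewhere. Let the attention weights on the first two positions tend to $p_y$ and $1-p_y$. This is possible because every triple $(L,w_1,w_L)$ has its own entry of $A$. By Lemma A.1, the limiting margin is at least one.

For $x\in\mathbb R^k$ we have $\sum_{i<j}(x_i-x_j)^2\le k\|x\|^2$, with equality for centered $x$. So $\|u\|^2$ equals the cost of the ruler, and $\gamma_k^*$ is achieved in the limit.

For the other norm, take
$$p_j=\frac{j-1}{k-1},\qquad a_i=2(k-i)-1,\qquad b_i=2i-1.$$
Both score vectors have range $(k-1)^2$. Adding a constant to each gives $\|u\|_\infty=(k-1)^2/2$ without changing the margin.

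**Upper bounds.** Take any solution of margin one, restrict it to length two, and form the ruler of Section B.1. The AM–GM inequality, Lemma A.1 and Cauchy–Schwarz give
$$
4\|u\|_\infty\ge\sum_i(\bar a_i+\bar b_i)\ge\sum_i\frac2{\bar p_{i+1}-\bar p_i}\ge2(k-1)^2 .
$$
Since $Q$ is increasing and convex,
$$
Q(\bar a)\le Q\Big(\frac1k\sum_wa_w\Big)\le\frac1k\sum_wQ(a_w)\le\sum_w\|U_w\|^2 .
$$
The same holds for $\bar b$. Hence $\|u\|^2\ge Q(\bar a)+Q(\bar b)\ge(\gamma_k^*)^{-2}$.

**Equality.** If $\|u\|=1/\gamma_k^*$, then $(\bar a,\bar b)=(a^*,b^*)$, and the geometric and arithmetic means of each gap coincide. So $a_w=a^*$ and $b_q=b^*$ for all $w,q$. Compare (3) with the tight constraints of the cheapest ruler. A cell of rank $j$ has $\varphi_{wq}\ge p_j^*$ if $j>1$, and $\varphi_{wq}\le p_j^*$ if $j<k$. Since $p_1^*=0$ and $p_k^*=1$, we get $\varphi_{wq}=p_j^*$ in every case.

**Order of $\gamma_k^*$.** The equally spaced ruler costs at most $k^6$. For every ruler, Lemma A.1 gives $\sum_{l=i}^{j-1}(a_l+b_l)\ge2(j-i)^2$. Its cost is therefore at least $\frac12Q(a+b)\ge2\sum_{i<j}(j-i)^4=\Omega(k^6)$. ∎

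## C. Proofs of Training Dynamics

### C.1 Phase 1: Proof of Theorem 4.4

Put $\varepsilon=\lambda^{-1/2}$ and $A=\varepsilon Z$. In this subsection, $C$ and the constants in $O(\cdot)$ are polynomially bounded as in the theorem. They do not depend on $\lambda$ or $\eta$.

**Step 1: the scores that uniform attention cannot see.** Let $\mathcal N$ consist of the centered letter-independent scores $v=(v_\ell)$ with $\sum_{\ell\le L_0}v_\ell=0$ and $v_\ell=0$ for $\ell>L_0$. Write $u=v+r$, where $v=\Pi u$ is the orthogonal projection onto $\mathcal N$.

Let $\bar u_\ell$ be the mean of $u_{\ell,w}$ over letters. At $A=0$,
$$
\mathbb E_{X\in\Sigma^L}\|T(X)\|^2=\frac1{L^2}\Big(\Big\|\sum_{\ell\le L}\bar u_\ell\Big\|^2+\sum_{\ell\le L}\mathbb E_w\|u_{\ell,w}-\bar u_\ell\|^2\Big).
$$
This vanishes on $\mathcal N$. Its sum over $L$ controls the letter deviations, the partial sum up to $L_0$, and, by differences, each $\bar u_\ell$ with $\ell>L_0$. The sum is therefore at least $\|r\|^2/C$.

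Let $F$ be the loss at $A=0$. It depends only on $r$. By balance, the label is uniform given any single letter, so $\nabla F(0)=0$. For $\|r\|\le2$, all predicted probabilities are at least $e^{-4}/k$. The Hessian of $F$ on $\mathcal N^\perp$ then has eigenvalues in $[1/C,L_{\max}]$. Consequently
$$
\|r-\eta\nabla F(r)\|\le(1-\eta/C)\|r\|\qquad(\|r\|\le2). \tag{4}
$$

Define a linear map $B$ on $\mathcal N$ by
$$(Bv)_{(\pi(L),w),(L,q)}=\frac{v_{\pi(L)}(f(w,q))}{Ln^2},$$
with all other entries zero. For $\ell\ne\pi(L)$, the label is uniform given $(w_\ell,w_L)$. Since $v_\ell$ is centered, every matrix $Z$ satisfies
$$
\sum_X\frac{n^{-L}}L\sum_\ell Z_\ell\,v_\ell(y)=\langle Z,Bv\rangle . \tag{5}
$$

**Step 2: distinct scores give separability.** Suppose $s\in\mathcal N$, and the entries of each $s_\ell$ with $\ell<L_0$ are at least $\Delta$ apart. Suppose also that $A^\circ=\varepsilon Bs$ has $\|A^\circ\|_\infty\le1$.

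Under $A^\circ$, the pointer's weight depends only on the length and label. The other positions share the remainder equally. Fix $L$ and sort the labels by $s_{\pi(L)}$. The pointer weights satisfy $p_1<\dots<p_k<3/4$, with gaps at least $\varepsilon\Delta/\operatorname{poly}(n,L_{\max})$.

At each pointer position $\ell$, put the centered vector with unit increments in the order of $s_\ell$. For length $L$, let $x_i=(p_i+p_{i+1})/2$, and let $V^L$ be centered with increments $-x_i/(1-x_i)$. Choose the scores at positions $L=L_0,\dots,L_{\max}$ successively so that
$$\sum_{\ell\le L}u_\ell=u_{\pi(L)}+(L-1)V^L.$$
All partial sums, and hence all scores, are polynomially bounded.

For the label of rank $j$, the output has increments $(p_j-x_i)/(1-x_i)$. Normalizing these scores gives a unit vector $u^\circ$ with
$$
\operatorname{mar}(u^\circ,A^\circ)\ge\varepsilon\Delta/C_1,\qquad 1\le C_1\le\operatorname{poly}(n,L_{\max}).
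$$
The constant $C_1$ does not depend on $\Delta$. Fix $\Delta=3\Gamma C_1$.

**Step 3: the initialization supplies distinct scores.** We have
$$\|Bv\|^2=\sum_{\ell<L_0}d_\ell\|v_\ell\|^2,\qquad d_\ell=\sum_{L:\,\pi(L)=\ell}\frac1{kn^2L^2}.$$
In both tasks, the $d_\ell$ are within a factor of four of each other. Put $\omega^2=\max_\ell d_\ell/n$, so that $\|B\|_{\rm op}\le\omega\le1$. Define
$$
S=\sum_{j\ge0}\frac{\tau^{2j+1}(B^*B)^j}{(2j+1)!},\qquad s=S\,\Pi u_0 .
$$

Fix $\ell<L_0$ and labels $c\ne c'$. The functional $v\mapsto v_\ell(c)-v_\ell(c')$ is represented by $h\in\mathcal N$, where
$$h_{\ell'}=\tfrac1n\big(\mathbf 1[\ell'=\ell]-1/L_0\big)(e_c-e_{c'})\qquad(\ell'\le L_0).$$
We have $\|h\|^2\ge1/n$, and position $\ell$ carries at least half of $\|h\|^2$. Thus $\|Bh\|\ge\omega\|h\|/3$.

The operator $S^2$ is a power series in $B^*B$ with nonnegative coefficients. Jensen's inequality over its spectrum gives $\|Sh\|\ge\sinh(\omega\tau/3)/\sqrt n$.

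Now $s_\ell(c)-s_\ell(c')=\langle Sh,u_0\rangle$. The initialization space has dimension at most $D=knL_{\max}$, so
$$\Pr\big(|\langle Sh,u_0\rangle|\le x\sigma\|Sh\|\big)\le x\sqrt D.$$
Choose $\tau$ by $\sinh(\omega\tau/3)=\Delta k^2L_{\max}\sqrt{nD}/(\sigma\beta)$. A union bound shows that $s$ has the gaps required in Step 2 with probability at least $1-\beta$. Both $\tau\ge1$ and $e^{\omega\tau}$ are polynomially bounded.

**Step 4: GD follows a linear system.** In Phase 1, $Z_{t+1}=Z_t-\eta\varepsilon\nabla_A\mathcal L_t$. Assume inductively that $\|r\|\le2$ and $\|(v,Z)\|\le2e^{\omega\tau}$. Then
$$
\varphi_\ell=\frac{1+\varepsilon(Z_\ell-\bar Z)}L+O(\varepsilon^2),\qquad
T(X)=O(\|r\|+\varepsilon),\qquad g_X=e_y-\frac{\mathbf 1}k+O(\|r\|+\varepsilon),
$$
where $\bar Z$ is the mean of the $Z_\ell$.

Substitute these into (2) and use (5). When testing against a direction in $\mathcal N$, the terms $1$ and $\bar Z$ in $\varphi_\ell$ cancel exactly, because the scores sum to zero over positions. This gives
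$$
\begin{aligned}
\nabla_u\mathcal L&=\nabla F(r)+O(\varepsilon),\\
-\nabla_A\mathcal L&=Bv+O(\|r\|+\varepsilon),\\
-\Pi\nabla_u\mathcal L&=\varepsilon B^*Z+O(\varepsilon\|r\|+\varepsilon^2).
\end{aligned}
$$
By (4), $\|r_t\|\le(1-\eta/C)^t+O(\varepsilon)$.

Let $\xi_t$ be the pair $(v,Z)$ at time $t$, and let $J(v,Z)=(B^*Z,Bv)$. The last two estimates say that
$$
\xi_{t+1}=(I+\eta\varepsilon J)\xi_t+O\big(\eta\varepsilon(\|r_t\|+\varepsilon)\big).
$$
The errors sum to $O(\varepsilon)$ up to time $t_0$, and $\|(I+\eta\varepsilon J)^t\|_{\rm op}\le e^{\omega\tau}$ on that interval. Hence $\xi_t=(I+\eta\varepsilon J)^t\xi_0+O(\varepsilon)$. This closes the induction for a polynomially large $\lambda_0$.

At time $t_0$, we have $r=O(\varepsilon)$ and $(I+\eta\varepsilon J)^{t_0}=e^{\tau J}+O(\varepsilon)$. The second component of $e^{\tau J}(\Pi u_0,0)$ is $Bs$. Therefore $A_{t_0}=\varepsilon Bs+O(\varepsilon^2)$ and $\|u_{t_0}\|\le C$. Enlarging $\lambda_0$ gives parts 1 and 2 and ensures $\|A^\circ\|_\infty\le1$. Finally, Step 2 and Lemma A.3 give
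$$\operatorname{mar}(u^\circ,A_{t_0})\ge3\Gamma\varepsilon-O(\varepsilon^2)\ge2\Gamma\varepsilon.\qquad∎$$

### C.2 Phase 2: Proof of Theorem 4.5

Fix a large absolute constant $m_\star$, depending only on $K$. Set
$$
\zeta=\tfrac12n^{-L_{\max}},\qquad \delta=\zeta e^{-m_\star},\qquad R=\sqrt\lambda/5,\qquad m_t=\log(\zeta/\mathcal L_t).
$$
We choose $K_0\ge4K$ so large that $\Gamma\ge5\log(4kL_{\max}/\delta)$.

**We first show that the loss reaches $\delta$.** Suppose $\|A_t-A_{t_0}\|\le1/\sqrt\lambda$ and $\mathcal L_t>\delta$. At $A_t$, the scores $Ru^\circ$ have margin at least $\Gamma/5$, and hence loss at most $\delta/4$. Convexity in $u$ and Lemma A.3 give
$$
\begin{aligned}
\|u_{t+1}-Ru^\circ\|^2&\le\|u_t-Ru^\circ\|^2-2\eta(\mathcal L_t-\delta/4)+2\eta^2L_{\max}\mathcal L_t\\
&\le\|u_t-Ru^\circ\|^2-\eta\mathcal L_t/2 .
\end{aligned}
$$
Since $\|u_{t_0}\|\le R$, these steps satisfy $\|u_t\|\le3R$ and $\sum_t\eta\mathcal L_t\le8R^2$.

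In Phase 2, $A_{t+1}=A_t-\eta\lambda^{-2}\nabla_A\mathcal L_t$. The total movement of $A$ is thus at most $72R^3/\lambda^2<1/\sqrt\lambda$, and the assumption on $A_t$ persists. It follows that the first time $t_1\ge t_0$ with $\mathcal L_{t_1}\le\delta$ is finite.

Along these steps, the Hessian has norm at most $4KL_{\max}\le1/\eta$, so the loss is nonincreasing. Hence
$$
1/\mathcal L_t\ge\eta(t-t_0)/(8R^2)\qquad(t_0\le t\le t_1). \tag{6}
$$

**Next, we show that $m_t$ and $\gamma_t=(m_t-1)/\|u_t\|$ are nondecreasing after $t_1$.** Assume $m=m_t\ge m_\star$ and $\gamma_t\ge1/(3R)$, as holds at $t_1$.

Every string has loss at most $e^{-m}/2$. So the margin is at least $m$, and $\mathcal E\ge(1-e^{-m})\mathcal L_t$. With $\nu_t=\|\nabla_u\mathcal L_t\|$, equation (2) gives
$$
\nu_t\|u_t\|\ge\langle-\nabla_u\mathcal L_t,u_t\rangle\ge m\mathcal E\ge(m-\tfrac12)\mathcal L_t . \tag{7}
$$

We have $\|u_t\|/\lambda\le m-1$. By Lemma A.3, the next step in $\theta$ has length at most $3me^{-m}\le1$. Along it, $\|\nabla_\theta\log\mathcal L\|\le6m$, so the loss stays below $2\mathcal L_t$. The Hessian there has norm at most $8Km^2e^{-m}\le1/m$. Taylor's theorem shows that the loss stays at most $\mathcal L_t$ along the whole step, and
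$$
\mathcal L_{t+1}\le\mathcal L_t-\eta\big(1-\tfrac1{2m}\big)\|\nabla_\theta\mathcal L_t\|^2. \tag{8}
$$
Combining (7) and (8),
$$
m_{t+1}-m_t\ge\eta\big(1-\tfrac1{2m}\big)\frac{\|\nabla_\theta\mathcal L_t\|^2}{\mathcal L_t}\ge(m_t-1)\frac{\eta\nu_t}{\|u_t\|}. \tag{9}
$$
Since $\|u_{t+1}\|\le\|u_t\|+\eta\nu_t$, we obtain $\gamma_{t+1}\ge\gamma_t$. This closes the induction.

By (7), $\nu_t\ge\mathcal L_t/(3R)$. Then (8) gives $1/\mathcal L_{t+1}\ge1/\mathcal L_t+\eta/(18R^2)$. Together with (6) and $18R^2\le\lambda$, this proves the loss bound. After $t_1$, the margin is at least $m_t\ge\|u_t\|/(3R)\ge\|u_t\|/\sqrt\lambda$. ∎

### C.3 Implicit Bias: Proof of Theorem 4.6

Every row and column contains each label once. By (2), GD therefore preserves the following properties:

- all $U_w$ equal one vector $U$, and all $V_q$ equal one vector $V$;
- $A_{(1,w),(2,q)}$ depends only on $f(w,q)$;
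- $A_{(2,q),(2,q)}$ does not depend on $q$.

Write $p_j$ for the first token's weight at cells with label $j$.

After $t_1$, the margin is positive along every segment between iterates. By Theorem 4.2, the entries of $U$ never tie, so their order is constant. Number the labels so that $U$ increases. Then $V$ decreases.

The margin is at least $m_t\to\infty$, so $\|u_t\|\to\infty$. Also, $\gamma_t$ increases to some $\gamma_\infty\in(0,\gamma_k^*]$. Put $\hat u_t=u_t/(\gamma_\infty\|u_t\|)$. Every limit point of $(\hat u_t,p(t))$ has margin at least one, and so is a ruler of cost $\gamma_\infty^{-2}$. By Lemma A.2, it suffices to find one stationary limit point. All limit points then have minimum cost and coincide.

Set $\Lambda_t=\|\nabla_\theta\mathcal L_t\|^2/(\nu_t\mathcal L_t)$. By (7), $\Lambda_t\ge\nu_t/\mathcal L_t\ge\gamma_t$. Suppose $\liminf\Lambda_t>\gamma_\infty$. Then (9) gives some $\gamma'>\gamma_\infty$ with
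$$m_{t+1}-m_t\ge\gamma'\eta\nu_t\ge\gamma'(\|u_{t+1}\|-\|u_t\|)$$
for all large $t$. This contradicts $m_t/\|u_t\|\to\gamma_\infty$.

Hence, along a subsequence, both $\Lambda_t$ and $\nu_t/\mathcal L_t$ tend to $\gamma_\infty$. Using the inner product in (7), we get
$$
\nabla_A\mathcal L_t/\mathcal L_t\to0,\qquad -\nabla_u\mathcal L_t/\mathcal L_t-\gamma_\infty^2\hat u_t\to0. \tag{10}
$$

For $c\ne j$, define $z_{jc}=p_j(U(j)-U(c))+(1-p_j)(V(j)-V(c))$. On the invariant set above,
$$
\mathcal L=\frac1k\sum_j\log\Big(1+\sum_{c\ne j}e^{-z_{jc}}\Big),\qquad
-\frac{d\mathcal L}{\mathcal L}=\sum_{j\ne c}\mu_{jc}\,dz_{jc},
$$
where $0\le\mu_{jc}\le\min(1,e^{m_t-z_{jc}}/\zeta)$. Pass to a further subsequence on which $\hat u_t$, $p(t)$ and $\mu$ converge.

If $z_{jc}>1$ at the limiting ruler, then $m_t-z_{jc}(u_t,p(t))\to-\infty$, so the limiting $\mu_{jc}$ is zero. By Lemma A.1, the limiting multipliers are supported on pairs with $|j-c|=1$ and $z_{jc}=1$. These are the tight constraints in (1).

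The cost of the ruler is $\|\hat u\|^2$. The second limit in (10) therefore says that its gradient in $(a,b)$ equals $2\gamma_\infty^{-2}\sum\mu_{jc}\nabla z_{jc}$. Dividing the first limit by $\gamma_\infty\|u_t\|$ gives
$$
p_j(1-p_j)\sum_{c\ne j}\mu_{jc}\frac{\partial z_{jc}}{\partial p_j}=0\qquad\text{for every }j.
$$
Thus the limiting ruler is stationary, with multipliers $2\gamma_\infty^{-2}\mu_{jc}$. It is the cheapest ruler, and $\gamma_\infty=\gamma_k^*$. ∎
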